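\documentclass[10pt]{article}
\usepackage{fullpage,bm,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{\vartheta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
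\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Decentralized Natural Policy Gradient with Optimal $\epsilon^{-8/3}$\\ Sample Complexity in the Fisher Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ agents that maximize their average return over a communication graph. Chen, Feng, Gao and Wei proved that a decentralized natural policy gradient method makes the Euclidean gradient smaller than $\epsilon$ with $\cO(n^{-1}\epsilon^{-3})$ trajectories per agent, with a constant polynomial in the Fisher condition number $\kappa_F$. Under the same assumptions, we control the gradient in the stronger inverse Fisher norm with $\tO(dW^{1/3}n^{-1}\min\{\kappa_F^{1/3}\epsilon^{-2},\epsilon^{-8/3}\})$ trajectories, where $d$ is the number of parameters and $W$ bounds the variance of the importance weights. The second bound depends on $\kappa_F$ only through a logarithm. A lower bound for arbitrary algorithms shows that the joint dependence on $n$, $\epsilon$, $\kappa_F$ and $W$ is optimal up to an arbitrarily small power of $\epsilon$, as is the factor $d$ in the second bound. The method begins with a search whose computational cost is exponential in $d$. Without this search it runs in polynomial time and attains the optimal rate for $W=\infty$.
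\end{abstract}

\section{Introduction}

Policy optimization methods for reinforcement learning (RL) adjust the parameter $\bt\in\R^d$ of a policy $\pi_{\bt}$ in order to increase the expected return in a Markov decision process (MDP). The objective is not concave, so the usual guarantee is a small gradient. The Euclidean length of the gradient, however, depends on the coordinates: stretching an axis shrinks it without changing any policy. Natural policy gradient (NPG) \cite{kakade} and its trust region variants \cite{trpo} avoid this defect by measuring steps with the Fisher information matrix (FIM).

One would therefore expect the sample complexity of NPG to be insensitive to the conditioning of the FIM. The stationarity analyses in \cite{liu,chen} do not show this. They treat the inverse FIM as a generic preconditioner and pay a power of its condition number. This paper determines how much of that cost is necessary.

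\subsection{Collaborative multi-agent reinforcement learning}

We use the model of Chen, Feng, Gao and Wei \cite{chen}, which covers both collaborative RL and multi-task RL. Agent $i$ runs the policy $\pi_{\bt}$ for $H$ steps in a finite MDP and obtains a trajectory $\tau\sim p_i(\cdot|\bt)$, which includes its own rewards. Different agents sample independently. We divide the rewards by a common constant so that the discounted return satisfies $|R(\tau)|\le1$. The problem is
\begin{equation}
\max_{\bt\in\R^d}\Big\{V(\bt):=\frac1n\sum_{i=1}^n\E_{\tau\sim p_i(\cdot|\bt)}R(\tau)\Big\}.
\end{equation}
The score of a trajectory and its importance weight are
\[
\bpsi_{\bt}(\tau)=\sum_{h=0}^{H-1}\nabla\log\pi_{\bt}(a^h|s^h),\qquad
\omega(\tau|\bt,\bv)=\prod_{h=0}^{H-1}\frac{\pi_{\bt}(a^h|s^h)}{\pi_{\bv}(a^h|s^h)}.
\]
The FIM of agent $i$, normalized as in \cite{chen}, is $\mF_i(\bt)=H^{-1}\E_{p_i(\cdot|\bt)}[\bpsi_{\bt}\bpsi_{\bt}^\T]$, and $\mF=n^{-1}\sum_i\mF_i$. Given a damping parameter $\lambda\ge0$, we measure stationarity by
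\begin{equation}\label{eq:gamma}
\Gamma(\bt)=\big(\nabla V(\bt)^\T\mQ(\bt)^{-1}\nabla V(\bt)\big)^{1/2},\qquad \mQ(\bt)=H\big(\mF(\bt)+\lambda\mI\big).
\end{equation}
The main case is $\lambda=0$. Then $\Gamma$ is the length of the natural gradient in the Fisher metric, and it is invariant under reparameterization.

\subsection{Decentralized optimization setup}

The agents are the vertices of a connected undirected graph, and there is no coordinator. In one communication round every agent exchanges a message with its neighbors. Averaging uses a nonnegative matrix $\mW\in\R^{n\times n}$ supported on the edges and the diagonal.

\subsection{Main contributions and outline of this paper}

Let $\kappa_F$ denote the Fisher condition number and $W$ the bound on the variance of the importance weights. Both are defined in Section~\ref{sec:result}.
\begin{itemize}
\item We propose a Robust Decentralized Natural Policy Gradient method (RDNPG). Under the assumptions of \cite{chen} it achieves $\Gamma\le\epsilon$ with $\tO(dW^{1/3}n^{-1}\epsilon^{-8/3})$ trajectories per agent. Compared with the main theorem of \cite{chen}, the criterion is stronger, the exponent of $1/\epsilon$ is smaller, and the dependence on $\kappa_F$ is logarithmic. The linear speedup holds for all $n\le\epsilon^{-2}$ on every graph.
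\item We obtain a bound for every value of $\kappa_F$ and $W$, including $W=\infty$, and prove a matching lower bound. The lower bound concerns ordinary MDPs with observed states and actions, and it applies to centralized algorithms with unlimited computation. In particular, $8/3$ is the best exponent for a bound that is polynomial in $d$ and $W$ and polylogarithmic in the conditioning.
\end{itemize}
Table~\ref{tab} compares these rates with earlier ones. The results concern sample complexity, and Remark~\ref{rem:cost} describes the other costs.

\begin{table}[ht]
\centering
\caption{Trajectories per agent that suffice for $\Gamma\le\epsilon$ with $\lambda=0$. Only the polynomial dependence on $n$, $\kappa_F$ and $\epsilon$ is shown, and $M=\cO(G)$. The earlier bounds are Euclidean and have been converted through \eqref{eq:convert}.}\label{tab}
\begin{tabular}{lcl}
\toprule
Method & Needs $W<\infty$ & Trajectories\\
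\midrule
MDNPG \cite{chen} & yes & $n^{-1}\kappa_F^{6}\epsilon^{-3}$\\
MDPGT \cite{jiang} & yes & $n^{-1}\kappa_F^{3/2}\epsilon^{-3}$\\
RT-PG \cite{montenegro}, $n=1$ & yes & $\kappa_F\,\epsilon^{-2}$\\
RDNPG & yes & $n^{-1}\min\{\kappa_F^{1/3}\epsilon^{-2},\epsilon^{-8/3}\}$\\
\midrule
DEF-PG \cite{paczolay}, $n=1$ & no & $\kappa_F^{3/2}\epsilon^{-3}$\\
RDNPG without warm start & no & $n^{-1}\min\{\kappa_F^{1/2}\epsilon^{-3},\epsilon^{-4}\}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:alg} describes the method, states the results and discusses related work. Section~\ref{sec:main} derives the results from several lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists open questions.

We write $[m]=\{1,\dots,m\}$, use $\|\cdot\|$ for the Euclidean and operator norms, and set $\|\vv\|_{\mX}=(\vv^\T\mX\vv)^{1/2}$ for $\mX\succeq0$. The notation $\tO$ hides logarithmic factors.

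\section{RDNPG and convergence results}\label{sec:alg}

Algorithm~\ref{alg} computes a warm start and then proceeds in epochs. Each epoch draws one batch of trajectories and reuses it for many short steps. All agents hold the same iterate at all times.

\begin{algorithm}[ht]
\caption{Robust Decentralized Natural Policy Gradient (RDNPG), as run by agent $i$}\label{alg}
\begin{algorithmic}
\State Input: common initial point $\bt^0$, accuracy $\epsilon$, and the parameters in \eqref{eq:zeta} and \eqref{eq:param}.
\State Warm start: if $\zeta<1$, compute $\bt^1$ by \eqref{eq:warm}. Otherwise let $\bt^1=\bt^0$. Set $\bt=\bt^1$.
\For{$K$ epochs}
\State Set $\bv=\bt$ and draw $\nu$ blocks of $B$ trajectories from $p_i(\cdot|\bv)$.
\For{$S$ iterations}
\State Compute $\vg_{i,1}(\bt),\dots,\vg_{i,\nu}(\bt)$ and $\widehat\mQ_i(\bt)$ by \eqref{eq:g} and \eqref{eq:Q}.
\State Agree on their network averages $\widetilde\vg_1,\dots,\widetilde\vg_\nu,\widetilde\mQ$ to entrywise accuracy $\epsilon/(128d)$.
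\State Set $\mP=2\widetilde\mQ$. If $\mP$ is not positive definite, output $\bt_{\out}=\bt$ and halt.
\State Apply \textsc{Direction} to $\mP^{-1/2}\widetilde\vg_1,\dots,\mP^{-1/2}\widetilde\vg_\nu$.
\State If it returns $\vv$, set $\bt\leftarrow\bt+\eta\mP^{-1/2}\vv$. Otherwise output $\bt_{\out}=\bt$ and halt.
\EndFor
\EndFor
\State Output $\bt_{\out}=\bt$.
\end{algorithmic}
\end{algorithm}

\subsection{Three pillars in RDNPG}

\subsubsection{Pillar I: Agreement over the network}

To \emph{agree} on an average, the agents apply $\mW$ for a number of rounds. For the same number of rounds, each then replaces its value by the largest value in its neighborhood, itself included. This combination of average and maximum consensus is borrowed from \cite{yadav}. It gives all agents exactly the same approximation (Lemma~\ref{lem:agree}), so their later deterministic computations coincide. Vectors and matrices are treated entrywise.

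\subsubsection{Pillar II: Reuse of trajectories}

Trajectories are reused through truncated importance weights \cite{ionides}, first globally and then locally.

For the warm start, each agent draws $B_0$ trajectories from $p_i(\cdot|\bt^0)$. Let $\widehat V_i(\bt)$ be the average of $\min\{\omega(\tau|\bt,\bt^0),32W/\zeta\}R(\tau)$ over them. Fix a maximal $\zeta/(4L)$-separated subset $\mathcal G$ of the ball $\|\bt-\bt^0\|\le64/\epsilon$ that contains $\bt^0$. The agents agree to accuracy $\zeta/8$ on the network average of $\widehat V_i(\bt)$ for all $\bt\in\mathcal G$. Calling the result $\widetilde V$, they choose, with a common rule for ties,
\begin{equation}\label{eq:warm}
\bt^1\in\operatorname*{argmax}_{\bt\in\mathcal G}\Big\{\widetilde V(\bt)-\frac{\epsilon}{32}\|\bt-\bt^0\|\Big\}.
\end{equation}

In an epoch that starts at $\bv$, put $\bar\omega_{\bt}(\tau)=\min\{\omega(\tau|\bt,\bv),4\}$, and let $\mathcal D_{i,b}$ be block $b$ of agent $i$. The local estimates are
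\begin{align}
\vg_{i,b}(\bt)&=\frac1B\sum_{\tau\in\mathcal D_{i,b}}\bar\omega_{\bt}(\tau)R(\tau)\bpsi_{\bt}(\tau),\label{eq:g}\\
\widehat\mQ_i(\bt)&=H\lambda\mI+
\begin{cases}
\displaystyle\frac1{\nu B}\sum_{b}\sum_{\tau\in\mathcal D_{i,b}}\bar\omega_{\bt}(\tau)\bpsi_{\bt}(\tau)\bpsi_{\bt}(\tau)^\T&\text{if }\Lambda\le\epsilon^{-2},\\
H\mF_i(\bt)&\text{otherwise},
\end{cases}\label{eq:Q}
\end{align}
where $\Lambda$ is defined in \eqref{eq:lev}.

\subsubsection{Pillar III: Robust natural gradient direction}

When the FIM is badly conditioned, a rare trajectory can have a very large whitened score, and a plain average is unreliable. We instead look for a direction supported by half of the blocks. Put $\xi=\epsilon/2$. On input $\vz_1,\dots,\vz_\nu$, the deterministic routine \textsc{Direction} does the following.
\begin{enumerate}
\item Find $\mX\succeq0$ with $\tr\mX=1$ that maximizes the concave function $\Phi(\mX)=\nu^{-1}\sum_b\min\{\|\vz_b\|_{\mX},\xi\}$ to within $\xi/8$.
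\item For each $b$ with $\|\vz_b\|_{\mX}>0$, form the candidate $\vv_b=\mX\vz_b/\|\vz_b\|_{\mX}$.
\item Return the first candidate $\vv$ such that $\vv^\T\vz_b\ge3\xi/8$ for at least half of the indices $b$, if there is one.
\end{enumerate}

\subsection{Theoretical result}\label{sec:result}

\begin{assumption}\label{as:net}
The matrix $\mW$ is doubly stochastic, and $\rho:=\|\mW-n^{-1}\bm 1\bm 1^\T\|<1$.
\end{assumption}

\begin{assumption}\label{as:score}
For all $s,a,\bt$, we have $\|\nabla\log\pi_{\bt}(a|s)\|^2\le G$ and $\|\nabla^2\log\pi_{\bt}(a|s)\|\le M$.
\end{assumption}

\begin{assumption}\label{as:fisher}
For all $\bt$, we have $\mF(\bt)\succeq\mu_F\mI$, where $\mu_F\ge0$ and $\mu:=\mu_F+\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:weight}
For all $i,\bt,\bv$, we have $\Var_{\tau\sim p_i(\cdot|\bv)}\omega(\tau|\bt,\bv)\le W$, where $W\in[1,\infty]$.
\end{assumption}

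The hypotheses of \cite{chen} give these assumptions with $\lambda=0$, $\mu_F>0$ and $W<\infty$. In that case $\kappa_F=G/\mu_F$. Here a singular FIM is allowed if $\lambda>0$, and the last assumption is empty if $W=\infty$.

The summands of $\bpsi_{\bt}$ are martingale differences, so $\tr\mF\le G$. Hence $d\le\kappa_F$, and
\begin{equation}\label{eq:convert}
H\mu\,\Gamma(\bt)^2\le\|\nabla V(\bt)\|^2\le H(G+\lambda)\,\Gamma(\bt)^2.
\end{equation}
Let $L=1+(HG+M)/\mu$, and let $\Lambda\ge1$ be any number with
\begin{equation}\label{eq:lev}
\bpsi_{\bt}(\tau)^\T\mQ(\bt)^{-1}\bpsi_{\bt}(\tau)\le\Lambda\quad\text{for all }\bt\text{ and all possible trajectories }\tau.
\end{equation}
One can always take $\Lambda=\max\{1,HG/\mu\}$. For $\lambda=0$, condition \eqref{eq:lev} is invariant under reparameterization.

Rescaling $\bt$ by a constant divides $G$, $M$, $\mu_F$ and $\lambda$ by a common factor, and it preserves $\Gamma$, $L$ and $\Lambda$. We run and analyze the algorithm in units where $H\mu=1$. Define
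\begin{equation}\label{eq:zeta}
\bar\Lambda=\min\{\Lambda,\epsilon^{-2}\},\qquad
\cK(x)=\min\Big\{(Wx)^{1/3},\frac{\sqrt x}{\epsilon}\Big\},\qquad
\zeta=\begin{cases}\epsilon W^{1/3}\bar\Lambda^{-1/6}&\text{if this is less than }1,\\2&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$, let $C$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:param}
\begin{gathered}
\nu=\Big\lceil C\Big(d\log\frac{2L}{\epsilon}+\log\frac1\delta\Big)\Big\rceil,\qquad
B=\Big\lceil\frac{2^{22}}{n\epsilon^2}\Big\rceil,\qquad
B_0=\Big\lceil\frac{\nu W}{n\zeta^2}\Big\rceil\ \ (\text{if }\zeta<1),\\
r=\max\Big\{\frac1{\sqrt\Lambda},\frac{\epsilon}{1024}\Big\},\qquad
S=\Big\lceil\frac{4Lr}{\epsilon}\Big\rceil,\qquad
\eta=\frac r{2S},\qquad
K=\Big\lfloor\frac{64\zeta}{\epsilon r}\Big\rfloor+1.
\end{gathered}
\end{equation}
Under Assumptions~\ref{as:net}--\ref{as:weight}, Algorithm~\ref{alg} satisfies $\Gamma(\bt_{\out})\le\epsilon$ with probability at least $1-\delta$. Each agent draws at most
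\begin{equation}\label{eq:T}
T=\cO\Big(\nu\,\cK(\bar\Lambda)\Big(1+\frac1{n\epsilon^2}\Big)\Big)
\end{equation}
trajectories, and there are $\cO\big(L\zeta\epsilon^{-2}(1-\rho)^{-1}\log(2ndL/\epsilon)\big)$ communication rounds. The implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $\lambda=0$, $W<\infty$ and $n\le\epsilon^{-2}$. Then
\[
T=\cO\Big(\frac{dW^{1/3}}{n}\,\min\Big\{\frac{(H\kappa_F)^{1/3}}{\epsilon^{2}},\frac1{\epsilon^{8/3}}\Big\}\log\frac{2L}{\epsilon}\Big)
\]
trajectories per agent suffice for $\E\,\Gamma(\bt_{\out})^2\le2\epsilon^2$, and hence for $\E\|\nabla V(\bt_{\out})\|^2\le2HG\epsilon^2$.
\end{corollary}

\begin{remark}
Fix the horizon and the discount factor, and let $M=\cO(G)$. The bound of \cite{chen} then has leading term $\cO(G\kappa_F^3\sqrt W(nT)^{-2/3})$ and requires $T\gtrsim n^2(1-\rho^2)^{-9}$. It needs $T$ of order $\kappa_F^{9/2}W^{3/4}n^{-1}\epsilon^{-3}$ for the Euclidean conclusion of Corollary~\ref{cor}, and of order $\kappa_F^{6}W^{3/4}n^{-1}\epsilon^{-3}$ for the conclusion about $\Gamma$. Since $d\le\kappa_F$, our bound has smaller exponents in $\kappa_F$, $W$ and $1/\epsilon$ even after the factor $d$ is counted.
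\end{remark}

\begin{remark}\label{rem:cost}
Unlike MDNPG, our method uses batches and several communication rounds per step. Its warm start handles a table with $(2L/\epsilon)^{\cO(d)}$ entries, which is polynomial only for fixed $d$. All other steps take polynomial time and use messages of $\tO(d^2)$ numbers, and the warm start disappears when the method is run with $W=\infty$. If $\Lambda>\epsilon^{-2}$, the method uses the exact local FIM, as the analysis in \cite{chen} always does. If $\Lambda\le\epsilon^{-2}$, it uses samples only.
\end{remark}

In the next theorem all agents face the same MDP. An algorithm may pool all data, choose actions arbitrarily, and know the policy class, the initial distribution and the FIM.

\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1)$ there is $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\kappa\in[1,\epsilon^{-2}]$, $W\in[1,\infty]$, and let $D\ge1$ be an integer. There are a policy class and a finite family of MDPs with $H=1$ that satisfy Assumptions~\ref{as:score}--\ref{as:weight} with
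\[
\lambda=0,\qquad D\le d\le D\epsilon^{-\alpha},\qquad (G+M)/\mu_F\le D\kappa\epsilon^{-\alpha},
\]
such that any algorithm that draws at most $T$ trajectories per agent and achieves $\Gamma(\bt_{\out})\le\epsilon$ with probability at least $1/2$ on every member has
\[
T\ge\epsilon^{\alpha}\,\frac{D\,\cK(\kappa)}{n\epsilon^2}.
\]
\end{theorem}

\begin{remark}
With $D=1$, Theorem~\ref{thm:lower} matches \eqref{eq:T} jointly in $n$, $\epsilon$, $\kappa_F$ and $W$, up to a factor $\epsilon^{-\cO(\alpha)}$, for $n\le\epsilon^{-2}$. With $\kappa=\epsilon^{-2}$ and $W\le\epsilon^{-4}$, it gives $T\ge dW^{1/3}n^{-1}\epsilon^{-8/3+2\alpha}$ on instances where $L$ is polynomial in $d/\epsilon$. When $d$ is large and $\kappa_F\ll d\epsilon^{-2}$, a gap remains: the lower bound has $\kappa_F/d$ where the upper bound has $\kappa_F$.
\end{remark}

\subsection{Related work}

\paragraph{Single-agent (natural) policy gradient.}
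Liu et al.\ \cite{liu} analyze NPG with variance reduction under Fisher non-degeneracy. Paczolay et al.\ \cite{paczolay} obtain the Euclidean rate $\cO(\epsilon^{-3})$ without a bound on the importance weights, and they prove lower bounds in a model that hides states and actions. Their upper bound has no factor $d$, so it remains better than ours for the Euclidean criterion when $W=\infty$. For finite $W$, Montenegro et al.\ \cite{montenegro} reach the Euclidean rate $\tO(\epsilon^{-2})$, with a dimension-dependent constant, by reusing trajectories. The exponent $2$ for fixed $\kappa_F$ is thus theirs in the single-agent case, and like them we justify reuse by a covering argument. Taking many importance weighted steps on one batch appears already in \cite{pois}.

Stationarity in a Fisher norm frozen at the optimum is studied in \cite{zant}, and the sample cost of one natural gradient step in \cite{bhatt}. Global optimality can be obtained under additional structure, such as gradient domination or compatible function approximation \cite{feng,cesani,beyond}. We assume neither. We know of no published bound for the criterion \eqref{eq:gamma} with the exponent $8/3$.

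\paragraph{Multi-agent policy gradient.}
Jiang et al.\ \cite{jiang} prove the rate $\cO(n^{-1}\epsilon^{-3})$ for decentralized policy gradient with momentum and gradient tracking. Chen et al.\ \cite{chen}, the work closest to ours, extend it to natural gradient steps with a different preconditioner at each agent.

\paragraph{Robust estimation and nonconvex optimization.}
The routine \textsc{Direction} adapts median-of-means estimation \cite{lugosi} and its semidefinite relaxations \cite{hopkins,depersin}. Running an approximate global optimizer before a local method, in order to shrink the initial gap, is an idea of Lowy et al.\ \cite{lowy} from private optimization. The penalty in \eqref{eq:warm} comes from Ekeland's principle \cite{ekeland}. Our lower bound reveals a hidden chain one link at a time, in the spirit of \cite{arjevani}. It stores the chain in few parameters by hierarchical checkpointing, as in reversible computation \cite{bennett} and hardness proofs for local search \cite{bitansky}.

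\section{Proof of main results}\label{sec:main}

Let $p_{\bt}(i,\tau)=p_i(\tau|\bt)/n$, and write $\Prob_{\bt}$ and $\E_{\bt}$ for this law. Then $\nabla V=\E_{\bt}[R\bpsi_{\bt}]$ and $H\mF=\E_{\bt}[\bpsi_{\bt}\bpsi_{\bt}^\T]$. We abbreviate $\|\vv\|_{\mQ(\bt)}$ to $\|\vv\|_{\bt}$. The Fisher length of a piecewise linear path $\bt(t)$ is $\int\|\dot\bt(t)\|_{\bt(t)}\,dt$. Let $\cB(\bv)$ be the set of points that can be reached from $\bv$ by such a path of length at most $r$. Finally, $\vg_b$ and $\widehat\mQ$ denote the exact network averages of \eqref{eq:g} and \eqref{eq:Q}.

The upper bound rests on two lemmas. The first shows that a complete epoch raises the value by $\epsilon r/32$, however badly the FIM is conditioned. The second limits the total possible gain.

\begin{lemma}\label{lem:ascent}
Condition on the history before an epoch. With probability at least $1-\delta/(2K)$, every iteration of the epoch either halts at a point with $\Gamma(\bt)\le\epsilon$ or moves to a point $\bt^+$ with
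\[
\|\bt^+-\bt\|\le\eta\quad\text{and}\quad V(\bt^+)\ge V(\bt)+\epsilon\eta/16.
\]
\end{lemma}

\begin{lemma}\label{lem:warm}
With probability at least $1-\delta/2$, we have $V(\bt)\le V(\bt^1)+\zeta+\frac{\epsilon}{32}\|\bt-\bt^1\|$ for all $\bt\in\R^d$.
\end{lemma}

Their proofs use the following four facts.

\begin{lemma}\label{lem:agree}
Suppose that each agent holds a number in $[-a,a]$, and let $0<t\le a$. After $2\lceil(1-\rho)^{-1}\log(2na/t)\rceil$ rounds of the agreement procedure, all agents hold the same number, which is within $t$ of the average.
\end{lemma}

\begin{lemma}\label{lem:geom}
(i) We have $\|\bpsi_{\bt}\|^2+\|\nabla\bpsi_{\bt}\|\le L$ and $\mI\preceq\mQ\preceq L\mI$. The function $V$ is $\sqrt L$-Lipschitz and $L$-smooth.

(ii) For all $\bt,\bt',\vv$, we have $\|\vv\|_{\bt'}\le(1+L\|\bt'-\bt\|)\|\vv\|_{\bt}$.

(iii) If $\bt\in\cB(\bv)$, then $\Prob_{\bt}(\omega(\tau|\bt,\bv)>4)\le(\xi/512)^2$. This probability is zero if $\Lambda\le\epsilon^{-2}$.
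\end{lemma}

\begin{lemma}\label{lem:unif}
Condition on the history before an epoch that starts at $\bv$. With probability at least $1-\delta/(2K)$, for all $\bt\in\cB(\bv)$ and all $\vv$ with $\|\vv\|_{\bt}\le1$,
\[
\frac1\nu\sum_b\min\big\{|\vv^\T(\vg_b(\bt)-\nabla V(\bt))|,\xi\big\}\le\frac{\xi}{64}
\quad\text{and}\quad
|\vv^\T(\widehat\mQ(\bt)-\mQ(\bt))\vv|\le\frac14.
\]
\end{lemma}

\begin{lemma}\label{lem:dir}
Suppose that $\nu^{-1}\sum_b\min\{|\vv^\T(\vz_b-\vz)|,\xi\}\le\xi/32$ whenever $\|\vv\|\le1$. If \textsc{Direction} returns $\vv$, then $\|\vv\|\le1$ and $\vv^\T\vz\ge\xi/4$. If it returns nothing, then $\|\vz\|<\xi$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:warm} holds and that of Lemma~\ref{lem:ascent} holds in every epoch. If the algorithm makes $t$ moves on this event, then
\[
\frac{t\epsilon\eta}{16}\le\zeta+\frac{t\epsilon\eta}{32},\qquad\text{so}\qquad t\le\frac{32\zeta}{\epsilon\eta}=\frac{64\zeta S}{\epsilon r}<KS.
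\]
It therefore halts inside the loop, at a point with $\Gamma\le\epsilon$.

By \eqref{eq:zeta} and \eqref{eq:param}, $\sqrt{\bar\Lambda}\le1/r\le1024\sqrt{\bar\Lambda}$ and $1\le\zeta\sqrt{\bar\Lambda}/\epsilon\le2\cK(\bar\Lambda)$. Hence $K=\cO(\zeta/(\epsilon r))=\cO(\cK(\bar\Lambda))$. The epochs use at most $K\nu B$ trajectories per agent. If the warm start is run, then $W/\zeta^2=\cK(\bar\Lambda)/\epsilon^2$, so $B_0\le1+\nu\cK(\bar\Lambda)/(n\epsilon^2)$. This proves \eqref{eq:T}.

Since $S=\cO(Lr/\epsilon)$, there are at most $KS=\cO(L\zeta/\epsilon^2)$ iterations. The entries averaged in an iteration are bounded by $5L$. Those averaged in the warm start are bounded by $32W/\zeta$, where $W<\epsilon^{-4}$ and $\zeta\ge\epsilon^{4/3}$. Lemma~\ref{lem:agree} gives the number of rounds. \qed

\subsection{Proof of Corollary~\ref{cor}}

Take $\Lambda=H\kappa_F$ and $\delta=\epsilon^2$, and use $\cK(\bar\Lambda)\le(W\bar\Lambda)^{1/3}$. For every $\bt$ and $\vv$ we have $\vv^\T\nabla V=\E_{\bt}[R\,\vv^\T\bpsi_{\bt}]\le\|\vv\|_{\bt}$, so $\Gamma\le1$ everywhere. Thus $\E\,\Gamma(\bt_{\out})^2\le\epsilon^2+\delta$. The Euclidean bound follows from \eqref{eq:convert}. \qed

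\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The MDP will hide about $\cK(\kappa)$ keys that must be found in order, at a typical cost of about $\epsilon^{-2}$ trajectories each. Every stationary point will encode the last key. The keys must be long enough to resist guessing and short enough to respect the bound $W$.

In this subsection and in Sections~\ref{sec:reg}--\ref{sec:hard}, we do not rescale $\bt$. We take $\epsilon$ small in terms of $\alpha$, implied constants depend only on $\alpha$, and $\tO$ hides powers of $A=\lceil20\log(1/\epsilon)\rceil$.

\paragraph{Parameters.}
Let $m=\lfloor\epsilon^{-\alpha/40}\rfloor$. Replace $\kappa$ by $\max\{\kappa,m^{33}\}$, which does not decrease $\cK:=\cK(\kappa)$. Then replace $W$ by $\min\{W,\sqrt\kappa\,\epsilon^{-3}\}$, which does not change $\cK$. With $q=1/\kappa$ we have
\[
\epsilon^2\le q\le m^{-33},\qquad 1\le W=q\cK^3,\qquad m^{11}\le\cK\le1/(\epsilon\sqrt q).
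\]
Define the integer $J\ge1$ by $m^{J+10}\le\cK<m^{J+11}$, so that $J=\cO(1)$. Set
\[
c_j=\epsilon\sqrt q\,(80m)^{J+5-j},\quad q_j=q+11mc_j,\quad g_j=\frac{11mc_j}{q_j}\quad(j\le J+1),\qquad
\ell_j=\Big\lfloor\log_2\frac{W}{q_jm^{j+1}}\Big\rfloor\quad(j\le J).
\]
For $j\le J$ these satisfy
\begin{equation}\label{eq:facts}
m^jc_j=\cO(\epsilon\sqrt q\,\cK m^{-5})=\cO(m^{-5}),\qquad
\epsilon^2\le\epsilon\sqrt{q_j}=\cO(m^{-2}c_j),\qquad
m^2\le2^{\ell_j}\le\epsilon^{-6}.
\end{equation}
The second estimate uses $\epsilon^2\le\epsilon\sqrt q\le m^{-5}c_j$. The third uses $q_jm^{j+1}=\cO(Wm^{-3})$ and $W/q=\cK^3$.

\paragraph{Keys.}
A node of level $j\in[J]$ is a sequence $u\in[m]^j$, and nodes of level $J$ are leaves. Each node $u$ of level $j$ has an independent uniform key $\vw_u\in\{\pm1\}^{\ell_j}$. The keys index the family of MDPs. List the nodes in post-order, and let $u^-$ be the predecessor of $u$. If $u$ is not a leaf, then $u^-=(u,m)$. If $u=(k_1,\dots,k_J)$ and $h$ is the last index with $k_h>1$, then $u^-=(k_1,\dots,k_{h-1},k_h-1)$. The leaf $(1,\dots,1)$ has no predecessor, and the last node is $u^*=(m)$.

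\paragraph{Registers.}
The coordinates of $\bt$ are split into registers $(j,k)\in[J]\times[m]$. Register $(j,k)$ has level $j$ and consists of $2\ell_j+1$ coordinates. The total number of coordinates is $d_0=\tO(m)$. For each coordinate $\theta_i$, draw three signs $\sigma_i,x_i,y_i$, all independently, with means
\[
\tanh(A^2\cos\theta_i),\qquad\tanh(A\sin\theta_i),\qquad\tfrac12\sin\theta_i.
\]
In a register of level $j$, let $\varsigma$ be the majority of the signs $\sigma_i$, and select the first $\ell_j+1$ coordinates with $\sigma_i=\varsigma$. Denote the $x$ and $y$ signs of the first selected coordinate by $x_\circ,y_\circ$, and those of the others by $\vx,\vy\in\{\pm1\}^{\ell_j}$. We call $x_\circ$ the \emph{flag} and $\vx$ the \emph{word} of the register. The sign $\varsigma$ lets us treat maxima, minima and saddle points alike.

Let $k_j$ be the first $k$ for which register $(j,k)$ has flag $-1$, or $m$ if there is none. Put $v_j=(k_1,\dots,k_j)$, with $v_0$ empty. Register $(j,k)$ \emph{represents} the node $u=(v_{j-1},k)$. In terms of the signs of this register, define
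\[
I_{j,k}=\mathbf 1\{\vx=\vw_u\},\qquad
\phi_{j,k}=\frac{\vy^\T\vw_u}{\ell_j},\qquad
U_{j,k}=\varsigma\big[I_{j,k}(6+\phi_{j,k})+(2I_{j,k}-1)(x_\circ+y_\circ)\big].
\]
The node $v_j^-$, if it exists, is represented by a register. Let $O_j$ be the indicator $I$ of that register, and let $O_j=1$ if $v_j^-$ does not exist. Writing $\varsigma_{j,k}$ for the majority sign of register $(j,k)$, set
\[
Z_j=\varsigma_{j,k_j}\,O_j\,\phi_{j,k_j},\qquad
f=\sum_{j=1}^J\Big(c_j\sum_{k=1}^mU_{j,k}+\frac{c_{j+1}}4Z_j\Big).
\]

\paragraph{The MDP.}
Rewards are signs determined by the next state, so it suffices to give their means. The initial states are as follows. In the first three types, $j$ ranges over $[J]$, and the policy draws all the signs above together with uniform indices $k\in[m]$ and $h\in[\ell_j]$.
\begin{itemize}
\item \emph{Test state $j$} has probability $q_j$. The policy reads register $(j,k)$, which represents $u$, and proposes the action $(u,\vx,h,\varsigma,x_\circ,y_\circ,y)$, where $y$ is entry $h$ of $\vy$. The mean reward is
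\[
(mc_j/q_j)\,\mathbf 1\{\vx=\vw_u\}\,\varsigma\,(6+2x_\circ+2y_\circ+y\,w_{u,h}).
\]
\item \emph{Public state $j$} has the same probability and policy, and mean reward $-(mc_j/q_j)\,\varsigma\,(x_\circ+y_\circ)$.
\item \emph{Hint state $j$} has probability $q_{j+1}$. The policy proposes $(u,\vx',h,\varsigma,y)$. Here $u=v_j$, the signs $\varsigma,y$ come from register $(j,k_j)$ as above, and $\vx'$ is the word of the register representing $u^-$. The mean reward is
\[
\frac{c_{j+1}}{4q_{j+1}}\,\mathbf 1\{\vx'=\vw_{u^-}\}\,\varsigma\,y\,w_{u,h}.
\]
For the first leaf, $\vx'$ is empty and the indicator is $1$.
\item Each coordinate $i$ has a \emph{wall state} of probability $1/(2d_0)$. The action is a sign with mean $\frac14\tanh(A\cos\theta_i)$, and the reward equals the action.
\item Each coordinate $i$ has two \emph{anchor states}, each of probability $q/d_0$ and with mean reward $0$. The actions are signs with means $\frac14\cos\theta_i$ and $\frac14\sin\theta_i$.
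\item An idle state with one action and mean reward $0$ takes the remaining probability, which is positive by \eqref{eq:facts}.
\end{itemize}
In the first three types, the action set consists of all tuples of the stated form with $u$ of level $j$. The policy plays its proposal with probability $1/2$ and a uniform action otherwise. To have one action set for all states, take the product of these sets and draw the unused components uniformly.

Mean rewards in test and public state $j$ are at most $g_j\le1$ in absolute value, and those in hint state $j$ are at most $g_{j+1}$. A uniform action has mean reward $0$ because of the factor $\varsigma$. Therefore
\begin{equation}\label{eq:V}
V(\bt)=\frac12\E f+V_{\rm w}(\bt),\qquad V_{\rm w}(\bt)=\frac1{8d_0}\sum_i\tanh(A\cos\theta_i).
\end{equation}

The full instance consists of $D$ copies of this MDP, with independent keys and separate parameters. The initial state lies in a uniformly chosen copy. Thus $d=Dd_0$, and the FIM is block diagonal. If $\Gamma_c$ is the stationarity measure of copy $c$ on its own, then $\Gamma^2=D^{-1}\sum_c\Gamma_c^2$.

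\begin{lemma}\label{lem:reg}
The full instance satisfies Assumptions~\ref{as:score}--\ref{as:weight} with $\lambda=0$ and $(G+M)/\mu_F=\tO(m^2D\kappa)$.
\end{lemma}

\begin{lemma}\label{lem:decode}
There is a function $\operatorname{dec}$, not depending on the keys, such that in a single copy $\Gamma(\bt)\le2\epsilon$ implies $\operatorname{dec}(\bt)=\vw_{u^*}$.
\end{lemma}

\begin{lemma}\label{lem:hard}
An algorithm that draws $N\le D\cK\epsilon^{-2}m^{-22}$ trajectories in total guesses the key $\vw_{u^*}$ of any fixed copy with probability $\cO(1/m)$.
\end{lemma}

If $\Gamma(\bt_{\out})\le\epsilon$, then at least $3D/4$ copies have $\Gamma_c\le2\epsilon$. By Lemma~\ref{lem:decode}, the output reveals their last keys. If $nT\le D\cK\epsilon^{-2}m^{-22}$, Lemma~\ref{lem:hard} and Markov's inequality bound the probability of this event by $\cO(1/m)<1/2$. The same bound then holds for some fixed choice of keys. Finally, $\kappa$ was increased by a factor of at most $m^{33}$, and $m^{40}\le\epsilon^{-\alpha}$. Together with Lemma~\ref{lem:reg}, this gives all the bounds in the theorem. \qed

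\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ascent}}

Work on the event of Lemma~\ref{lem:unif}, and suppose that the current point $\bt$ lies in $\cB(\bv)$. Agreement changes each $\vg_b$ by at most $\xi/64$ in norm, and it changes $\widehat\mQ$ by at most $1/4$ in operator norm. Since $\mQ\succeq\mI$, we obtain
\[
\mQ(\bt)\preceq\mP\preceq3\mQ(\bt).
\]
If $\|\vv\|\le1$, then $\|\mP^{-1/2}\vv\|\le\|\mP^{-1/2}\vv\|_{\bt}\le1$. Hence Lemma~\ref{lem:dir} applies to $\vz_b=\mP^{-1/2}\widetilde\vg_b$ and $\vz=\mP^{-1/2}\nabla V(\bt)$.

If no direction is returned, then $\Gamma(\bt)\le\sqrt3\|\vz\|\le\epsilon$. Otherwise $\|\bt^+-\bt\|\le\eta$. Since $\eta\le\epsilon/(8L)$, smoothness gives
\[
V(\bt^+)-V(\bt)\ge\eta\xi/4-L\eta^2/2\ge\epsilon\eta/16.
\]
By Lemma~\ref{lem:geom}(ii), the segment from $\bt$ to $\bt^+$ has Fisher length at most $(1+L\eta)\eta\le2\eta=r/S$. By induction, all iterates of the epoch lie in $\cB(\bv)$. \qed

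\subsection{Proof of Lemma~\ref{lem:warm}}

The case $\zeta=2$ follows from $|V|\le1$. Let $\zeta<1$, fix $\bt\in\mathcal G$, and put $a=32W/\zeta$. For every agent, $\E\omega^2\le1+W\le2W$. Truncation at $a$ therefore causes a bias of at most $\E(\omega-a)_+\le2W/a=\zeta/16$.

The $nB_0$ summands are independent, are bounded by $a$, and have second moments at most $2W$. By Bernstein's inequality, their average deviates from its mean by more than $\zeta/16$ with probability at most
\[
2\exp\big(-nB_0\zeta^2/(2000W)\big)\le2e^{-\nu/2000}.
\]
A volume comparison gives $|\mathcal G|\le(513L/(\epsilon\zeta))^d$, and $\zeta\ge\epsilon^{4/3}$. Taking a union bound and adding the agreement error, we get $|\widetilde V-V|\le\zeta/4$ on $\mathcal G$ with probability at least $1-\delta/2$.

The function $\Psi(\bt)=V(\bt)-\frac\epsilon{32}\|\bt-\bt^0\|$ is $2L$-Lipschitz. Outside the ball $\|\bt-\bt^0\|\le64/\epsilon$ it is smaller than $-1\le\Psi(\bt^0)$. Hence $\max_{\mathcal G}\Psi\ge\sup\Psi-\zeta/2$, and \eqref{eq:warm} gives $\Psi(\bt^1)\ge\sup\Psi-\zeta$. The claim follows from the triangle inequality. \qed

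\subsection{Proof of Lemmas~\ref{lem:agree} and~\ref{lem:geom}}

For Lemma~\ref{lem:agree}, let $k=\lceil(1-\rho)^{-1}\log(2na/t)\rceil$. Then $\|\mW^k-n^{-1}\bm 1\bm 1^\T\|\le\rho^k\le t/(2na)$. After $k$ averaging rounds, every value is within $\rho^k\sqrt n\,a\le t$ of the average. All entries of $\mW^k$ are at least $1/(2n)$, so the graph has diameter at most $k$. The next $k$ rounds therefore deliver the largest value to every agent.

We turn to Lemma~\ref{lem:geom}. In our units $L=1+H^2G+HM$ and $H\lambda\le1$. Part (i) follows from $\|\bpsi\|\le H\sqrt G$, $\|\nabla\bpsi\|\le HM$ and $\nabla^2V=\E_{\bt}[R(\bpsi\bpsi^\T+\nabla\bpsi)]$.

For (ii), note that $\|\vv\|_{\bt}$ is the Euclidean norm of the vector with entries $\sqrt{p_{\bt}}\,\vv^\T\bpsi_{\bt}$, indexed by $(i,\tau)$, followed by $\sqrt{H\lambda}\,\vv$. Its derivative in a unit direction $\bm e$ has entries $\sqrt{p_{\bt}}\,\vv^\T(\frac12\bpsi\bpsi^\T+\nabla\bpsi)\bm e$, followed by zeros. This derivative has norm at most $L\|\vv\|$ at every point, and $\|\vv\|\le\|\vv\|_{\bt}$.

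For (iii), take a path from $\bv$ to $\bt$ of Fisher length at most $r$. Suppose first that $r=\Lambda^{-1/2}$, as is the case when $\Lambda\le\epsilon^{-2}$. Along the path $|\dot\bt^\T\bpsi|\le\sqrt\Lambda\|\dot\bt\|_{\bt}$, so $|\log\omega|\le1$ and $\omega<4$. Otherwise $r=\xi/512$. The vector $\sqrt{p_{\bt}}$ moves with speed at most $\frac12\|\dot\bt\|_{\bt}$, so $\|\sqrt{p_{\bt}}-\sqrt{p_{\bv}}\|\le r/2$. Where $\omega>4$, we have $p_{\bt}\le4(\sqrt{p_{\bt}}-\sqrt{p_{\bv}})^2$. Summing gives $\Prob_{\bt}(\omega>4)\le r^2$. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}

Fix a pair $(\bt,\vv)$ as in the lemma and write $u=\vv^\T\bpsi_{\bt}$, so that $\E_{\bt}u^2\le1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:geom}(iii),
\[
|\vv^\T(\E\vg_b(\bt)-\nabla V(\bt))|\le\E_{\bt}\big[|u|\mathbf 1\{\omega>4\}\big]\le\xi/512.
\]
Independence and $\bar\omega^2\le4\omega$ give $\Var(\vv^\T\vg_b)\le4\E_{\bt}u^2/(nB)\le(\xi/512)^2$. The $\nu$ terms of the first sum in the lemma are thus independent, lie in $[0,\xi]$, and have means at most $\xi/256$. By Hoeffding's inequality, their average exceeds $\xi/128$ with probability at most $\exp(-2\nu/256^2)$.

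If $\Lambda>\epsilon^{-2}$, then $\widehat\mQ=\mQ$. Otherwise no weight is truncated, so $\widehat\mQ(\bt)$ is unbiased. The $nB\nu\ge2^{22}\Lambda\nu$ variables $\bar\omega u^2$ lie in $[0,4\Lambda]$, and the average of their second moments is at most $4\Lambda$. Bernstein's inequality gives $|\vv^\T(\widehat\mQ-\mQ)\vv|\le1/8$ except with probability $2e^{-\nu}$.

Since $\mQ\succeq\mI$ and $r\le1$, all admissible pairs satisfy $\|\bt-\bv\|\le1$ and $\|\vv\|\le1$. For $t=\epsilon/(4096L^2)$, they therefore contain a $t$-net of size at most $(4/t)^{2d}$. As $K=\cO(\epsilon^{-2})$, the choice of $\nu$ makes both bounds hold on the net with probability at least $1-\delta/(2K)$.

It remains to pass from the net to all pairs. The map $\bt\mapsto\bar\omega_{\bt}$ is $4\sqrt L$-Lipschitz. By Lemma~\ref{lem:geom}(i), $\vg_b-\nabla V$ has norm at most $5\sqrt L$ and is $9L$-Lipschitz. Likewise $\widehat\mQ-\mQ$ has norm at most $5L$ and is $15L^{3/2}$-Lipschitz. Moving to the nearest net point changes the first quantity in the lemma by at most $14Lt\le\xi/128$, and the second by at most $25L^{3/2}t\le1/8$. \qed

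\subsection{Proof of Lemma~\ref{lem:dir}}

Every candidate has norm at most $\|\mX^{1/2}\|\le1$. For a candidate $\vv$, Markov's inequality shows that $|\vv^\T(\vz_b-\vz)|\le\xi/8$ for at least three quarters of the indices. Hence a candidate that passes the test has $\vv^\T\vz\ge\xi/4$, and a candidate with $\vv^\T\vz\ge\xi/2$ passes. We show that one of the latter kind exists if $\|\vz\|\ge\xi$.

The hypothesis with $\vv=\vz/\|\vz\|$ gives $\Phi(\vv\vv^\T)\ge31\xi/32$, so $\Phi(\mX)\ge27\xi/32$. Write $\mX=\sum_j\lambda_j\bm e_j\bm e_j^\T$ with orthonormal $\bm e_j$. Let $\vv'=\sum_j\pm\sqrt{\lambda_j}\bm e_j$ with independent uniform signs, so that $\|\vv'\|=1$. For any $\vx$, the variable $\vx^\T\vv'$ has second moment $\|\vx\|_{\mX}^2$ and fourth moment at most $3\|\vx\|_{\mX}^4$. The Paley--Zygmund inequality gives $\Prob(|\vx^\T\vv'|\ge\|\vx\|_{\mX}/2)\ge3/16$, and therefore
\[
\min\{\|\vx\|_{\mX},\xi\}\le\tfrac{32}3\,\E\min\{|\vx^\T\vv'|,\xi\}.
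\]
It follows that $\nu^{-1}\sum_b\min\{\|\vz_b-\vz\|_{\mX},\xi\}\le\xi/3$. Since $27/32-1/3>1/2$, some $b$ satisfies
\[
\min\{\|\vz_b\|_{\mX},\xi\}-\min\{\|\vz_b-\vz\|_{\mX},\xi\}>\xi/2.
\]
For this $b$, the second minimum equals $\|\vz_b-\vz\|_{\mX}$. By the Cauchy--Schwarz inequality, $\vv_b^\T\vz\ge\|\vz_b\|_{\mX}-\|\vz_b-\vz\|_{\mX}>\xi/2$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}\label{sec:reg}

Let $P$ be the probability of one configuration of the signs in a copy. Then $|\partial_iP|=\cO(A^2P)$ and $|\partial_i\partial_{i'}P|=\cO(A^4P)$. These bounds pass to nonnegative combinations of such probabilities and constants, and they also hold in wall and anchor states. So in every state
\begin{equation}\label{eq:scorebound}
|\partial_i\log\pi_{\bt}|=\cO(A^2),\qquad|\partial_i\partial_{i'}\log\pi_{\bt}|=\cO(A^4).
\end{equation}
Each state involves at most $d_0$ coordinates, so we can take $G+M=\tO(m)$. The anchor states alone give $\mF\succeq q\mI/(16d_0D)$. This proves the bound on $(G+M)/\mu_F$.

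The variance of an importance weight is the average, over the initial state, of the $\chi^2$-divergence between two action distributions. In wall and anchor states this divergence is at most $4/15$. In test, public and hint states it is at most twice the number of actions, because half of the probability is uniform. Test and public state $j$ have $\cO(Am^j2^{\ell_j})$ actions. Hint state $j<J$ has $\cO(Am^j2^{\ell_{j+1}})$ actions, and hint state $J$ has $\cO(A\sum_jm^j2^{\ell_j})$. Since $q_j$ decreases in $j$, the variance is at most
\[
\frac4{15}+\cO\Big(A\sum_{j=1}^Jq_jm^j2^{\ell_j}\Big)=\frac4{15}+\tO(W/m)\le W. \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:decode}}

\paragraph{Step 1: Two estimates.}
Change any signs of register $(j,k)$. The term $c_jU_{j,k}$ changes by at most $18c_j$, because $|U_{j,k}|\le9$. The term $c_jZ_{j-1}/4$, if present, changes only through $O_{j-1}$, hence by at most $c_j/4$. All other affected terms have weights $c_{j'}$ with $j'>j$, and together they change by at most $40mc_{j+1}=c_j/2$. Thus
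\begin{equation}\label{eq:change}
f-c_jU_{j,k}\text{ changes by at most }c_j,\qquad f\text{ changes by at most }19c_j.
\end{equation}

Now let $i$ be a coordinate of level $j$, and put
\[
h_i=|\partial_iV_{\rm w}|=\frac{A|\sin\theta_i|\sech^2(A\cos\theta_i)}{8d_0}.
\]
The wall state contributes at most $Ah_i$ to the diagonal entry $F_{ii}$. The other states whose policy depends on $\theta_i$ are two anchor states, test and public states $j'\ge j$, and hint states $j'\ge j-1$. Their total probability is $\cO(q_j)$, so \eqref{eq:scorebound} gives $F_{ii}\le Ah_i+\tO(q_j)$. Assume from now on that $\Gamma(\bt)\le2\epsilon$. Then by \eqref{eq:facts},
\begin{equation}\label{eq:stat}
|\partial_iV|\le2\epsilon\sqrt{F_{ii}}\le\frac{h_i}2+2A\epsilon^2+\tO(\epsilon\sqrt{q_j})=\frac{h_i}2+\tO(m^{-2})c_j.
\end{equation}

\paragraph{Step 2: The selection is nearly deterministic.}
If $|\cos\theta_i|<1/A$, then $h_i\ge1/d_0$. But $|\partial_i\E f|=\tO(c_1)=\tO(m^{-6})$ by \eqref{eq:change} and \eqref{eq:facts}. Since $d_0=\tO(m)$, this contradicts \eqref{eq:V} and \eqref{eq:stat}. Hence $|\cos\theta_i|\ge1/A$ for all $i$.

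Except with probability $d_0e^{-2A}$, we therefore have $\sigma_i=\sign\cos\theta_i$ for all $i$. From now on, the majority sign $\varsigma$ and the selected coordinates of a register refer to this outcome. Say that a selected coordinate $i$ is \emph{pinned} to $\beta\in\{\pm1\}$ if $\beta\sin\theta_i>1/2$. In that case $x_i=\beta$ except with probability $e^{-A}\le\epsilon^{20}$.

\paragraph{Step 3: A test for pinning.}
Let $i$ be a selected coordinate of level $j$ that is not pinned to $\beta$. If $\beta\sin\theta_i\le0$, then $\beta\,\partial_iV_{\rm w}=h_i$. Otherwise $|\cos\theta_i|\ge1/2$, and $h_i\le Ae^{-A}$. In both cases \eqref{eq:V} and \eqref{eq:stat} yield $\beta\,\partial_i\E f\le\tO(m^{-2})c_j$.

Let $\Delta_xf$ be the change in $f$ when $x_i$ goes from $-\beta$ to $\beta$, and define $\Delta_yf$ in the same way. Differentiating the three means and using $\cos\theta_i=\varsigma|\cos\theta_i|$, we get
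\[
\beta\,\partial_i\E f=|\cos\theta_i|\Big(\frac A2\sech^2(A\sin\theta_i)\,\E[\varsigma\Delta_xf]+\frac14\E[\varsigma\Delta_yf]\Big)+\cO(A^2e^{-2A}c_j),
\]
where the last term comes from $\sigma_i$. Since $|\cos\theta_i|\ge1/A$, a coordinate that is not pinned to $\beta$ obeys
\begin{equation}\label{eq:test}
\E[\varsigma\Delta_xf]\ge-\tO(m^{-2})c_j\quad\Longrightarrow\quad\E[\varsigma\Delta_yf]\le\tO(m^{-2})c_j.
\end{equation}

\paragraph{Step 4: All flags are pinned.}
We use induction on $j$. Suppose that the flags of all levels $j'<j$ are pinned. Let $\mathcal E$ be the event that these flags and all signs $\sigma_i$ take their likely values. Then $\Prob(\mathcal E^c)\le2d_0e^{-A}=\cO(m^{-2})$. On $\mathcal E$, register $(j,k)$ represents a fixed node $u$. Call the register \emph{solved} if every coordinate of its word is pinned to the corresponding entry of $\vw_u$. A solved register has $\E I_{j,k}=1-\cO(m^{-2})$.

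Suppose that the register is unsolved. Take a word coordinate that is not pinned to the corresponding entry $\beta$ of $\vw_u$. On $\mathcal E$, changing its $x$ sign to $\beta$ either leaves $f$ unchanged or raises $I_{j,k}$ from $0$ to $1$. In the second case $\varsigma U_{j,k}$ increases by $6+\phi_{j,k}+2(x_\circ+y_\circ)\ge1$. So $\varsigma\Delta_xf\ge0$ on $\mathcal E$, by \eqref{eq:change}. Also on $\mathcal E$,
\[
\varsigma\Delta_yf=\frac2{\ell_j}\Big(c_jI_{j,k}+\frac{c_{j+1}}4\mathbf 1\{k_j=k\}O_j\Big).
\]
By \eqref{eq:change}, the event $\mathcal E^c$ contributes $\cO(m^{-2})c_j$ to either expectation. Thus \eqref{eq:test} gives, for an unsolved register,
\begin{equation}\label{eq:unsolved}
\E I_{j,k}=\tO(m^{-2}),\qquad\Prob(k_j=k,\ O_j=1)=\tO(m^{-1}).
\end{equation}

Next consider the flag coordinate. Let $\beta=1$ if the register is solved and $\beta=-1$ if not. With probability $1-\tO(m^{-2})$, the event $\mathcal E$ holds and $2I_{j,k}-1=\beta$. Then $\varsigma\Delta_xf\ge2c_j-c_j>0$ and $\varsigma\Delta_yf=2c_j$. This violates \eqref{eq:test}, so the flag is pinned to $\beta$. The induction is complete.

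\paragraph{Step 5: All registers are solved.}
Suppose not. Let $j$ be the largest level with an unsolved register, and let $(j,k)$ be the first unsolved register of that level. When all selections and flags take their likely values, $k_j=k$. If $j<J$, then $v_j^-$ is represented by register $(j+1,m)$, which is solved by the choice of $j$. If $j=J$, then either $v_J^-$ does not exist, or it is represented by a register $(h,k_h-1)$, which has flag $1$ and is therefore solved. In all cases $\Prob(k_j=k,\ O_j=1)=1-\cO(m^{-2})$, contradicting \eqref{eq:unsolved}.

In particular, register $(1,m)$ is solved. We can thus let $\operatorname{dec}(\bt)$ list the signs of $\sin\theta_i$ over its word coordinates, where the selection is made with $\sigma_i=\sign\cos\theta_i$. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}\label{sec:hard}

Fix a copy, and number all trajectories $1,\dots,N$. Give a trajectory the \emph{weight} $g_j^2$ if it starts in test state $j$ of this copy, and $g_{j+1}^2$ if it starts in hint state $j$ of this copy. A test action naming $u$ \emph{tries} its word on $u$. A hint action naming $u$ tries its word on $u^-$.

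Let $X_u(t)$ be the total weight of the trajectories up to time $t$ that try the correct key on $u$. Let $Y_u(t)$ be the total weight of the hints up to time $t$ that name $u$ and whose indicator $\mathbf 1\{\vx'=\vw_{u^-}\}$ equals $1$. Then $Y_u\le X_{u^-}$ whenever $u^-$ exists. At time $N+1$, add $2$ to $X_{u^*}$ if the final guess is correct. Let $\mathcal E_u$ be the event that $X_u(t)>1\ge Y_u(t)$ for some $t\le N+1$.

\paragraph{Finding the keys in order is expensive.}
Suppose that the guess is correct and that no event $\mathcal E_u$ occurs. At time $N+1$, the inequality $X_u>1$ then implies $Y_u>1$, and hence $X_{u^-}>1$. Going backwards from $u^*$, we find $Y_u>1$ for all $m^J$ leaves. On the other hand, the expected total weight of the trajectories in hint state $J$ is
\[
\frac ND\,q_{J+1}g_{J+1}^2\le\frac ND\cdot\frac{121m^2c_{J+1}^2}{q}=\cO(\cK m^{-12})=\cO(m^{J-1}).
\]
By Markov's inequality, this case has probability $\cO(1/m)$.

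\paragraph{Skipping ahead is unlikely.}
Fix a node $u$ of level $j$. Let $\Prob_u$ be the joint law of the keys and the history when the mean reward is changed to $0$ for every action that tries a word on $u$ and for every hint that names $u$. Under $\Prob_u$, the history is independent of $\vw_u$.

Words can be tried on $u$ only in test state $j$ and in one hint state, whose index is $j-1$ or $J$. Since $q_jg_j^2$ decreases in $j$, the definition of $\ell_j$ and \eqref{eq:facts} give
\[
\E_uX_u(N)\le\frac{2N}D\,q_jg_j^2\,2^{-\ell_j}
=\cO\Big(\frac ND\cdot\frac{m^{3-j}(m^jc_j)^2}{q\cK^3}\Big)=\cO(m^{-j-29}).
\]
Hence $\Prob_u(\mathcal E_u)=\cO(m^{-j-29})$ for $u\ne u^*$. For $u^*$, the final guess adds $2^{-\ell_1}\le m^{-2}$ to this bound.

Stop at the first time that $X_u$ or $Y_u$ exceeds $1$, before the reward of that trajectory is drawn, or at time $N+1$ if this never happens. The keys and the stopped history determine $\mathcal E_u$. The true law differs from $\Prob_u$ only in the rewards of trajectories counted by $X_u$ or $Y_u$. Those before the stopping time have total weight at most $2$.

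Each such reward contributes a factor $1\pm a$ to the likelihood ratio $\mathcal L$ of the stopped history. Here $a^2$ is at most the weight of the trajectory, and the sign is conditionally uniform under $\Prob_u$. Let $p=J+1$. Since $\frac12[(1+a)^p+(1-a)^p]\le e^{p^2a^2/2}$, the $p$-th power of the running likelihood ratio, divided by $\exp(\frac{p^2}2\cdot\text{accumulated weight})$, is a supermartingale. Thus $\E_u\mathcal L^p\le e^{p^2}$, and H\"older's inequality gives
\[
\Prob(\mathcal E_u)\le e^{p}\,\Prob_u(\mathcal E_u)^{1-1/p}.
\]
This is $\cO(1/m)$ for $u^*$. For every other node of level $j$ it is $\cO(m^{-j-14})$, because $(j+29)/p\le15$. There are $m^j$ nodes of level $j$, so $\sum_u\Prob(\mathcal E_u)=\cO(1/m)$. Adding the two cases proves the lemma. \qed

\section{Conclusions}\label{sec:concl}

Under the assumptions used to analyze MDNPG, decentralized agents can make the natural gradient small with $\tO(dW^{1/3}n^{-1}\epsilon^{-8/3})$ trajectories each, with only logarithmic dependence on the conditioning of the FIM. Theorem~\ref{thm:lower} shows that this rate is optimal up to an arbitrarily small power of $\epsilon$.

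Three questions remain open here. The first is whether the exponent $8/3$ can be attained in time polynomial in $d$. The second is whether the exact FIM can be avoided when $\Lambda>\epsilon^{-2}$. The third is the sharp dependence on $d$ when $\kappa_F\ll d\epsilon^{-2}$.

\end{document}
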